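\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tint}{{\textstyle\int}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\xsf}{x_{\mathrm{sf}}}
\newcommand{\muc}{\mu_{\mathrm{c}}}
\newcommand{\alc}{\alpha_{\mathrm{c}}}
\newcommand{\Mc}{M_{\mathrm{c}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Backstepping State Feedback for Hyperbolic-Parabolic PDE-PDE Systems in Strict Feedback Form:\\ A Direct Proof and a Correction}
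\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a direct proof of a corrected form of the state feedback theorem of Deutscher, Gehring and Jung for hyperbolic-parabolic PDE-PDE systems in strict feedback form. In the standard backstepping coordinates of the two subsystems, the decoupling gains are read off from the characteristics. The closed loop then becomes one triangular convolution equation, which is solved by a finite sum. Neither a modal analysis nor a stability theorem for PDE-PDE cascades is needed. Whenever the controller exists, every closed-loop solution satisfies the $L_2$-estimate with the assigned decay rate after any fixed time exceeding the total transport time. If one coefficient of the parabolic boundary flux has bounded variation, then the controller exists, and so does a unique solution for hyperbolic initial states of bounded variation. If, in addition, the flux does not enter the unactuated hyperbolic boundary condition, the estimate holds for all times, with the hyperbolic initial state measured in the $BV$-norm. Three examples show that the unrestricted statement is false.
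\end{abstract}

\section{Introduction}
Backstepping stabilizes a boundary controlled PDE by mapping it into a stable target system with a Volterra transformation (see \cite{KS08}). The required kernels are known for coupled parabolic PDEs \cite{DK18} and for heterodirectional hyperbolic PDEs \cite{Hu19}. For interconnected systems, the \emph{multi-step approach} applies such a transformation first and removes the remaining coupling afterwards. For hyperbolic PDE-ODE systems this is carried out in \cite{DGK19}.

Parabolic PDEs that are actuated through transport equations were first treated as cascades in \cite{Kr09,DG20}. A bidirectional coupling of scalar equations is considered in \cite{Ch24}. Deutscher, Gehring and Jung \cite{DGJ} extended the multi-step approach to general bidirectionally coupled \emph{hyperbolic-parabolic PDE-PDE systems}. Their main result, Theorem~1, asserts that a state feedback achieves any prescribed decay rate in $L_2$.\footnote{All statements about \cite{DGJ} refer to its arXiv version of June 2023.} Beyond the two standard transformations, their proof has three parts. The decoupling equations are solved as a parabolic boundary value problem by homogenization and modal expansion. A further kernel is taken from the literature. Finally, the stability of a cascade of three PDE systems is inferred from the proofs of two theorems in \cite{DG20}.

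In this paper, the same controller is analyzed without these three parts. The two standard kernels, which concern the uncoupled subsystems, are quoted as in \cite{DGJ}. The parabolic state determines the whole hyperbolic state at the unactuated boundary. Integrating along the characteristics from there defines a convolution operator $\cX$. Applied to the parabolic free response and step response, $\cX$ gives the decoupling gains. Applied to the actual solution, it gives the actuated hyperbolic state. By superposition, the closed loop is then an equation $v-a*v=\eta$ for one boundary signal $v$. Since $a$ is strictly lower triangular, $v$ is a finite sum and has compact support. The decay estimate follows from this formula.

Several ingredients are borrowed. The closest work is \cite{DGK19}, where the decoupling equations for an ODE are solved with the matrix exponential and the last kernel is reduced to an upper triangular function of one variable. Reading backstepping as a prediction goes back to \cite{KS08b} and the predictor of \cite{Art82}. Hyperbolic dynamics are inverted along characteristics in \cite{SAC21}, parametrized by a boundary signal in \cite{SGI26}, and converted into difference equations in \cite{AD19}. Here these ideas are carried over to a parabolic subsystem with unbounded couplings.

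The theorem in \cite{DGJ} claims its estimate for all $t\geq0$. As printed it is false, so only a corrected form can be proved. Theorem~\ref{thm}(a) gives the same inequality, for the same plants, controller, norm and rate, for $t\geq D+\delta$. Here $D$ is the total transport time and $\delta>0$ is arbitrary. Part~(b) proves existence if one flux coefficient and the hyperbolic initial state have bounded variation. It also covers all $t\geq0$, with a stronger norm of the initial state, if the flux does not enter the unactuated hyperbolic boundary condition. The observer results of \cite{DGJ} are not considered.

Section~\ref{sec:prob} describes the system class. The controller and the proof are the subject of Section~\ref{sec:sf}. Section~\ref{sec:ex} contains a counterexample for each of the corrections.

\emph{Notation.} Dots and primes denote derivatives in $t$ and $z$. The norm of $L_2(0,1)$ is $\|\cdot\|$, which is equivalent to the weighted norm in \cite{DGJ}. The spaces $C^0$, $C^1$, $H^2$, $W^{1,1}$ and $BV$ refer to $[0,1]$, and $\|\cdot\|_{BV}$ is the supremum norm plus the total variation. A single index selects a row. Functions of time vanish for negative arguments, $(f*g)(t)=\int_0^tf(s)g(t-s)\dd s$, and $f^t(s)=f(t+s)$ for $s\geq0$. Thus $f*1$ is the integral of $f$. The letter $M$ denotes constants that do not depend on time or on the initial conditions (ICs).

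\section{Problem formulation}\label{sec:prob}
Consider the system in \emph{strict feedback form}
\begin{subequations}\label{plant}
\begin{align}
\dot w&=\Theta(z)w''+F(z)w\label{pa}\\
w'(0)&=Q_0w(0),\quad w(1)=Hx_-(0)\label{pb}\\
\dot x&=\Lambda(z)x'+A(z)x+\cG_1[w](z)\\
x_+(0)&=Q_+x_-(0)+\cG_2[w]\label{pd}\\
x_-(1)&=Q_-x_+(1)+u+\cG_3[w]
\end{align}
\end{subequations}
on $[0,1]\times\mathbb R^+$ with $w,x_-,u\in\mathbb R^{n_-}$, $x=\col(x_-,x_+)\in\mathbb R^n$ and the ICs $w_0,x_0\in L_2$. The data are those of \cite{DGJ}. The matrix $H$, called $H_3^1$ there, is invertible and $Q_0$ is diagonal. Moreover, $F\in C^1$, $A$ is continuous with zero diagonal, and $\Theta=\diag(\theta_i)\in C^2$, $\Lambda=\diag(\lambda_i)\in C^1$ satisfy
\begin{gather*}
\theta_1>\ldots>\theta_{n_-}>0,\\
\lambda_1>\ldots>\lambda_{n_-}>0>\lambda_{n_-+1}>\ldots>\lambda_n .
\end{gather*}
As in \cite{DGJ}, a diagonal advection term in \eqref{pa} is removed beforehand by rescaling $w$. The couplings
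\begin{align*}
\cG_1[w](z)&=G_1^1(z)w(0)+G_1^2(z)w'(1)+G_1^3(z)w(z)\\
&\quad+\tint_0^1G_1^4(z,\zeta)w(\zeta)\dd\zeta\\
\cG_j[w]&=G_j^1w(0)+G_j^2w'(1)+\tint_0^1G_j^3(\zeta)w(\zeta)\dd\zeta,
\end{align*}
$j=2,3$, have square integrable coefficients. The kernel $G_1^4$ comprises the Volterra and the Fredholm term. The trace $w'(1)$ is called the \emph{flux}.

Let $\phi_i(z)=\int_0^z\mathrm d\zeta/\lambda_i(\zeta)$ be the signed travel time and $z_i$ its inverse. Put $D_i=|\phi_i(1)|$ and
\[
D_-=\textstyle\sum_{i\leq n_-}D_i,\quad D_+=\max_{i>n_-}D_i,\quad D=D_-+D_+.
\]
The task is to show that the controller of \cite{DGJ} makes $\xsf=\col(w,x)$ decay at a prescribed rate.

\section{State feedback design}\label{sec:sf}
\subsection{Controller Backstepping Transformation}
The standard transformations
\begin{align*}
\tilde w&=w-\tint_0^zP(z,\zeta)w(\zeta)\dd\zeta\\
\tilde x&=x-\tint_0^zK(z,\zeta)x(\zeta)\dd\zeta=\cT_x[x]
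\end{align*}
are part of the controller. Their kernels are taken from \cite{DK18,Hu19}, in the form recalled in \cite[Sec.~III-A]{DGJ}. Only two facts are used. First, for every $\muc\in\mathbb R$ a piecewise $C^2$-kernel $P$ maps \eqref{pa} and its boundary condition (BC) at $z=0$ into
\begin{equation}\label{wt}
\dot{\tilde w}=\Theta\tilde w''-\muc\tilde w+\tilde F_0\tilde w(0)=:\cL\tilde w,\quad\tilde w'(0)=0,
\end{equation}
where $\tilde F_0(z)$ is bounded and strictly lower triangular. Second, $K$ and $K_0=K(\cdot,0)\Lambda(0)$ are bounded and
\[
\cT_x[\Lambda h'+Ah]=\Lambda(\cT_x[h])'+K_0h(0),\quad h\in W^{1,1}.
\]
Hence $\cT_x$ is bounded on $W^{1,1}$ and, by approximation, on $BV$. Both transformations are boundedly invertible on $L_2$.

Now solve \eqref{pb} and \eqref{pd} for the whole vector $x(0)=\tilde x(0)$ and introduce the input
\begin{equation}\label{ut}
\tilde u=u+Q_-x_+(1)+\cG_3[w]-\big(\tint_0^1K(1,\zeta)x(\zeta)\dd\zeta\big)_-.
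\end{equation}
The plant becomes \eqref{wt} together with
\begin{equation}\label{xt}
\dot{\tilde x}=\Lambda\tilde x'+\cF[\tilde w],\quad\tilde x(0)=\cC[\tilde w],\quad\tilde x_-(1)=\tilde u,
\end{equation}
where
\begin{align*}
\cC[\tilde w]&=\col\big(H^{-1}w(1),\,Q_+H^{-1}w(1)+\cG_2[w]\big)\\
\cF[\tilde w]&=\cT_x[\cG_1[w]]+K_0\cC[\tilde w].
\end{align*}
The map $\cC$ is bounded on $C^1$, and on $C^0$ if $G_2^2=0$. Furthermore,
\begin{subequations}\label{struct}
\begin{align}
\cC_-[h]&=H^{-1}h(1)+\cP h\\
\cF_i[h](z_i(s))&=g_i(s)h'(1)+\ell_i(s)h .
\end{align}
\end{subequations}
Here $\cP$ is bounded on $L_2$, each $\ell_i(s)$ is a bounded functional on $C^0$, and $g_i$ and $\|\ell_i(\cdot)\|$ are square integrable. The row $g_i\circ\phi_i$ is the $i$-th row of $\cT_x[G_1^2]+K_0\col(0,G_2^2)$. The following condition is used only for existence and for the initial transient.

\begin{ass}[Flux coefficient]\label{ass}
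The rows $g_1,\ldots,g_{n_-}$ have bounded variation.
\end{ass}

It holds if $G_1^2$ and $K_0\col(0,G_2^2)$ are in $BV$. The proof of \cite[Lem.~1]{DGJ} tacitly differentiates the same rows.

Let $\cA$ be $\cL$ on the domain $\{h\in H^2\,|\,h'(0)=h(1)=0\}$. Its diagonal part is self-adjoint for the weight $\Theta^{-1}$, bounded above, and has a compact resolvent. The term $\tilde F_0h(0)$ has relative bound zero. Thus $\cA$ generates an analytic semigroup $S$ whose growth bound equals the spectral bound (see \cite[Secs.~III.2, IV.3]{EN00}). By triangularity, the spectrum is that of the diagonal part. Its maximum is $\alc=\mu_{\max}-\muc$, with $\mu_{\max}$ the largest eigenvalue for $\muc=0$. Throughout, $\muc$ and $c>0$ are such that
\[
\omega=\alc+c<0 .
\]
The steady state $R=H-\cA^{-1}\cL H$ satisfies $\cL R=0$, $R'(0)=0$ and $R(1)=H$. Define the \emph{step response} $W(t)=R-S(t)R$ and the \emph{impulse response} $B=\dot W=-\cA SR$.

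\begin{Lemma}[Parabolic subsystem]\label{lem:par}
For $t>0$, $h\in L_2$ and every bounded functional $\ell$ on $C^0$,
\begin{subequations}
\begin{gather}
\|S(t)h\|+t^{\frac14}\|S(t)h\|_{C^0}+t^{\frac34}\|S(t)h\|_{C^1}\leq M\e^{\omega t}\|h\|\label{eS}\\
t^{\frac34}\|B(t)\|+t^{\frac32}\|B(t)\|_{C^1}\leq M\e^{\omega t}\label{eB}\\
\tint_0^\infty|\ell B(s)|\dd s\leq M\|\ell\|.\label{eV}
\end{gather}
\end{subequations}
\end{Lemma}
\begin{proof}
Analyticity gives $\|S(t)h\|+t\|S(t)h\|_{H^2}\leq M\e^{\omega t}\|h\|$, and \eqref{eS} follows by interpolation. For $t\leq1$ put $k=2t^{-1/2}$. The columns of $R-z^kH$ lie in $D(\cA)$, so
\[
\|B(t)\|\leq Mt^{-1}\|z^k\|+M\|R-z^kH\|_{H^2}\leq Mt^{-3/4}.
\]
For $t\geq1$ the bound on $\|B(t)\|$ follows from analyticity. Then $B(t)=S(t/2)B(t/2)$ completes \eqref{eB}.

For $f\in C_c^\infty(0,1)$, the function $y=B*f$ solves \eqref{wt} with zero IC and $y(1,t)=Hf(t)$. The scalar maximum principle, applied to each component, gives
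\[
\|y(t)\|_{C^0}\leq M\sup|f|+M\tint_0^t\|y(s)\|_{C^0}\dd s .
\]
Gronwall's lemma yields $|\int_0^1\ell B(s)f(1-s)\dd s|\leq M\|\ell\|\sup|f|$. This bounds the integral in \eqref{eV} over $(0,1)$, and \eqref{eB} bounds the rest.
\end{proof}

A \emph{solution} of the plant is understood as follows. The signal $v=H^{-1}\tilde w(1)$ is locally bounded, and $\tilde w$ is the mild solution
\begin{equation}\label{mild}
\tilde w=S\tilde w_0+B*v ,
\end{equation}
which is continuous in $L_2$ by \eqref{eB}. It is locally integrable on $[0,\infty)$ with values in $C^1$, so that all couplings are defined. Finally, $\tilde x$ is absolutely continuous and satisfies \eqref{xt} and its IC along almost every characteristic. Note that \eqref{mild} implies $\tilde w^t=S\tilde w(t)+B*v^t$ for all $t\geq0$.

\subsection{Controller Decoupling Transformation}
The remaining gains $N$, $\Gamma_0$ and $Q$ of \cite[Sec.~III-B]{DGJ} are now written in travel time. For $i\leq n_-$, row $i$ of each of the objects $\cN,\gamma,\varepsilon,q,a$ below is a function of $\tau\in[0,D_i]$, extended by zero. Equations between them are meant rowwise on these intervals. With $\cN_i(\tau)h=\int_0^1N_i(z_i(\tau),\zeta)h(\zeta)\dd\zeta$, the decoupled state is
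\begin{equation}\label{eps}
\varepsilon_i(\tau,t)=\tilde x_i(z_i(\tau),t)-\cN_i(\tau)\tilde w(t).
\end{equation}
Put $\gamma_i=\Gamma_{0,i}\circ z_i$. Testing the \emph{decoupling equations} of \cite{DGJ} with $h\in H^2$, $h'(0)=0$, and integrating by parts gives
\begin{equation}\label{dec}
\tfrac{\mathrm d}{\mathrm d\tau}\cN_ih=\cN_i\cL h-\cF_i[h](z_i(\tau))+\gamma_iH^{-1}h(1)
\end{equation}
with $\cN(0)=\cP$. This is just the condition for $\dot\varepsilon=\partial_\tau\varepsilon+\gamma v$. A solution of \eqref{dec} consists of an integrable $\gamma$ and of $\cN(\tau)$, bounded on $L_2$ uniformly in $\tau$, such that $\cN_i(\cdot)h$ is absolutely continuous for all these $h$. By density, $\cN_i(\cdot)h$ is then continuous on $[0,D_i]$ for all $h\in L_2$.

The kernel $Q$ satisfies $\lambda_i(z)\partial_zQ_{ij}+\partial_\zeta(Q_{ij}\lambda_j(\zeta))=0$ and $Q_{ij}(z,z)=0$ for $i\neq j$. Therefore $Q_{ij}(z,\zeta)\lambda_j(\zeta)=q_{ij}(\phi_i(z)-\phi_j(\zeta))$ with
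\begin{equation}\label{supp}
q_{ij}(\tau)=0\quad\text{for }\tau<\max(0,D_i-D_j).
\end{equation}
Consequently, row $i$ of $q*f$ on $[0,D_i]$ involves $f_j$ only on $[0,D_j]$. The BC for $Q$ at $\zeta=0$ states that
\begin{equation}\label{adef}
a=q+\gamma-q*\gamma\quad\text{is strictly lower triangular.}
\end{equation}
Call an integrable $q$ \emph{admissible} if it satisfies \eqref{supp} and \eqref{adef}. The feedback $\tilde u=\int_0^1(N(1,\zeta)\tilde w+Q(1,\zeta)\varepsilon)\dd\zeta$ of \cite{DGJ} takes the form
\begin{equation}\label{fb}
(\varepsilon-q*\varepsilon)_i(D_i,t)=0,\quad i\leq n_-,
\end{equation}
where the convolution acts on $\tau$.

The whole analysis rests on one operator. For an integrable $C^1$-valued trajectory $y$ define
\begin{equation}\label{X}
\cX_i[y](\tau)=\cC_i[y(\tau)]-\tint_0^\tau\cF_i[y(\tau-s)](z_i(s))\dd s .
\end{equation}
Integrating \eqref{xt} along the characteristic through $(0,t+\tau)$ gives
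\begin{equation}\label{char}
\tilde x_i(z_i(\tau),t)=\cX_i[\tilde w(t+\cdot)](\tau)
\end{equation}
for every $t$ and almost every $\tau$. This also holds for $i>n_-$, where $\tau\leq0$, provided that $t+\tau\geq0$. Let $\cX$ collect the first $n_-$ rows. It is a convolution operator, bounded from $L_1(C^1)$ into $L_1$, so $\cX[y*f]=\cX[y]*f$ for integrable $f$.

\begin{Lemma}[Controller gains]\label{lem:gain}
Every solution of \eqref{dec} satisfies
\begin{equation}\label{gains}
\cN h=\cX[Sh],\qquad\gamma*1=I-\cX[W]
\end{equation}
almost everywhere, for each $h\in L_2$. Under Assumption~\ref{ass}, these formulas define a solution, and an admissible $q$ exists.
\end{Lemma}
\begin{proof}
Regarding $h$ as a constant trajectory, the integrated form of \eqref{dec} is
\begin{equation}\label{int}
\cN h=\cX[h]+(\cN\cL h)*1+(\gamma*1-I)H^{-1}h(1).
\end{equation}
For $h\in D(\cA^2)$, the derivative of $s\mapsto\cN_i(s)S(\tau-s)h$ is $-\cF_i[S(\tau-s)h](z_i(s))$ by \eqref{dec}. Integration gives the first formula in \eqref{gains} for every $\tau$. It extends to $h\in L_2$ by density and \eqref{eS}. The second formula is then \eqref{int} for $h=R$.

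Conversely, let Assumption~\ref{ass} hold and define $\cN$ by \eqref{gains}, with $\cN(0)=\cP$. By \eqref{struct} and \eqref{eS}, it is uniformly bounded, because $g_i$ is bounded, $\|\ell_i\|$ and $t^{-1/4}$ are square integrable, and $t^{-3/4}$ is integrable. Next,
\[
(I-\cX[W])_i=-\cP_iW+\ell_i*W+g_i*W'(1,\cdot).
\]
Each term is absolutely continuous and vanishes at $0$. For the first this follows from \eqref{eB}, and for the second from \eqref{eV} and Fubini's theorem. The third is the convolution of a $BV$-function with an integrable one. Thus \eqref{gains} defines an integrable $\gamma$, and \eqref{int} holds for $h=R$. For $h\in D(\cA)$, it results from applying $\cX$ to $Sh=h+(S\cA h)*1$. These two cases span all test functions.

Finally, let $\Pi$ set the strictly lower triangular entries of a matrix to zero. The map $q\mapsto\Pi(q*\gamma-\gamma)$ is a contraction in the norm $\int_0^\infty\e^{-\beta\tau}|q|\dd\tau$ for large $\beta$. Its fixed point satisfies \eqref{adef}. It also satisfies \eqref{supp}, since it is upper triangular and $D_i\leq D_j$ for $i\leq j\leq n_-$.
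\end{proof}

\begin{Lemma}[Prediction identity]\label{lem:pred}
Let $(\cN,\gamma)$ solve \eqref{dec}. For any input, every solution of the plant satisfies
\begin{equation}\label{pred}
\varepsilon(\cdot,t)=v^t-\gamma*v^t
\end{equation}
for every $t\geq0$ and almost every $\tau$. Row $i$ also holds at $\tau=D_i$ for almost every $t$.
\end{Lemma}
\begin{proof}
By \eqref{eps}, \eqref{char} and \eqref{gains},
\[
\varepsilon(\cdot,t)=\cX[\tilde w^t-S\tilde w(t)]=\cX[B*v^t].
\]
Since $B*1=W$, one integration gives
\[
\varepsilon(\cdot,t)*1=\cX[W]*v^t=(v^t-\gamma*v^t)*1,
\]
which is \eqref{pred}. Both sides of \eqref{pred} are continuous along almost every characteristic $t+\tau=\text{const}$, so the identity extends to $\tau=D_i$.
\end{proof}

\subsection{Closed-Loop Stability}
\begin{thm}[State feedback controller]\label{thm}
Let $\alc=\mu_{\max}-\muc<0$ and let $c>0$ satisfy $\alc+c<0$. Apply the controller \eqref{ut}, \eqref{fb} to \eqref{plant}, with any solution of \eqref{dec} and any admissible $q$.

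(a) For each $\delta>0$ there is an $\Mc\geq1$ such that every closed-loop solution satisfies
\begin{equation}\label{resa}
\|\xsf(t)\|\leq\Mc\e^{(\alc+c)t}\|\xsf(0)\|,\quad t\geq D+\delta .
\end{equation}

(b) Under Assumption~\ref{ass} such a controller exists, and the closed loop has exactly one solution for all $w_0\in L_2$ and $x_0\in BV$. If also $G_2^2=0$, there is an $\Mc\geq1$ with
\begin{equation}\label{resb}
\|\xsf(t)\|\leq\Mc\e^{(\alc+c)t}(\|w_0\|+\|x_0\|_{BV}),\quad t\geq0 .
\end{equation}
\end{thm}
\begin{proof}
\emph{Explicit solution.} By \eqref{pred}, \eqref{supp} and \eqref{adef},
\begin{equation}\label{key}
\varepsilon(\cdot,t)-q*\varepsilon(\cdot,t)=v^t-a*v^t .
\end{equation}
Let $\varepsilon_0$ be given by \eqref{eps} for the ICs. Put $\eta=\varepsilon_0-q*\varepsilon_0$, with row $i$ set to zero beyond $D_i$. At $t=0$, \eqref{key} says that $(v-a*v)_i=\eta_i$ on $[0,D_i]$. At $\tau=D_i$, it shows that the feedback \eqref{fb} is equivalent to $(v-a*v)_i(t+D_i)=0$. Hence $v-a*v=\eta$ on all of $\mathbb R^+$. As $a$ is strictly lower triangular,
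\begin{equation}\label{sum}
v=\eta+a*\eta+\ldots+a^{*(n_--1)}*\eta .
\end{equation}
Induction in $v_i=\eta_i+\sum_{j<i}a_{ij}*v_j$ shows that $v_i$ vanishes beyond $D_1+\ldots+D_i$. So $v=0$ for $t>D_-$, and $\|v\|_{L_1}\leq M\|\xsf(0)\|$.

\emph{Part (a).} Inserting this into \eqref{mild} and using \eqref{eS}, \eqref{eB} gives
\begin{equation}\label{wdec}
\|\tilde w(s)\|_{C^1}\leq M\e^{\omega s}\|\xsf(0)\|,\quad s\geq D_-+\delta,
\end{equation}
with $M$ depending on $\delta$. Put $J_t=[t-D_+,t+D_-]\cap[0,\infty)$. Since $\cF$ is bounded from $C^1$ into $L_2$, Minkowski's inequality in \eqref{char} yields
\begin{equation}\label{xdec}
\|\tilde x(t)\|\leq M\|\cC[\tilde w]\|_{L_2(J_t)}+M\tint_{J_t}\|\tilde w(s)\|_{C^1}\dd s
\end{equation}
for $t\geq D_+$. If $t\geq D+\delta$, then \eqref{wdec} holds on $J_t$, and \eqref{resa} follows.

\emph{Part (b).} The controller exists by Lemma~\ref{lem:gain}. Uniqueness follows from \eqref{sum}, \eqref{mild} and the characteristics. For existence, define $v$ by \eqref{sum} and $\tilde w$ by \eqref{mild}. The appendix shows that
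\begin{equation}\label{reg}
\sup|v|+\tint_0^\infty\|\tilde w(s)\|_{C^1}\dd s\leq M\rho,
\end{equation}
where $\rho=\|w_0\|+\|x_0\|_{BV}$. Also $\tilde w(1)=Hv$, because $W(1,t)=H$. Define $\tilde x$ by \eqref{char}, and use the IC on those characteristics of $\tilde x_+$ that start at $t=0$. This is a solution of the plant for the input $\tilde x_-(1)$, so \eqref{key} holds. At $\tau=D_i$ it gives the feedback law. At $t=0$ it shows that $\varepsilon(\cdot,0)$ and $\varepsilon_0$ solve the same Volterra equation. Hence they coincide, and the IC is attained.

Now let $G_2^2=0$. By (a), it suffices to bound the state by $M\rho$ for $t\leq D+1$. For $\tilde w$ this follows from \eqref{mild} and \eqref{eB}. For $\tilde x$, \eqref{xdec} remains valid for $t<D_+$ after adding $M\|\tilde x_0\|$. Its integral term is bounded by \eqref{reg}. Since $\cC$ is now bounded on $C^0$, $\cC[W]$ has bounded variation by \eqref{eV}. Therefore
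\[
\cC[\tilde w]=\cC[S\tilde w_0]+\tfrac{\mathrm d}{\mathrm dt}(\cC[W]*v)
\]
is bounded by $M(1+t^{-1/4})\rho$, which is square integrable on bounded intervals.
\end{proof}

\begin{rem}
Piecewise $C^1$ ICs lie in $BV$. For each of them, \eqref{resb} gives the inequality of \cite[Thm.~1]{DGJ} for all $t\geq0$, with a constant depending on $\|x_0\|_{BV}/\|\xsf(0)\|$. Both numerical examples of \cite{DGJ} have $G_1^2=0$ and $G_2^2=0$, so all of Theorem~\ref{thm} applies to them.\hfill$\triangleleft$
\end{rem}

\section{Examples}\label{sec:ex}
\textbf{Problem Setup.}
Take $n_-=1$, $n=2$, $\Theta=H=1$, $\Lambda=\diag(1,-1)$ and $\muc=0$. All other data are zero unless stated otherwise. Then $P=0$, $K=0$, $\alc=-\pi^2/4$ and $D=2$. The orthonormal eigenfunctions of $\cA$ are $\psi_k=\sqrt2\sin(\kappa_k(1-z))$ with $\kappa_k=(k-\frac12)\pi$, $k\geq1$, and
\[
W(t)=\textstyle\sum_k\sqrt2\,\kappa_k^{-1}(1-\e^{-\kappa_k^2t})\psi_k .
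\]
In the first two examples $\cF=0$ and $\cP=0$. So the controller is $u=0$, and $v(t)=x_{0,-}(t)$ for $t<1$.

\textbf{No Uniform $L_2$-Bound in the Transient.}
Fix $t_0\in(0,1]$. Let $w_0=0$, $x_{0,+}=0$, and let $x_{0,-}$ be the indicator function of $[t_0-\sigma,t_0]$. Then $\|\xsf(0)\|^2=\sigma$ and $w(t_0)=W(\sigma)$. The modes with $\kappa_k^2\sigma\geq1$ give $\|W(\sigma)\|^2\geq c_0\sqrt\sigma$ for some $c_0>0$. Hence $\|\xsf(t_0)\|/\|\xsf(0)\|\to\infty$ as $\sigma\to0$. No other controller avoids this, because the input does not reach $w$ before $t=1$. Thus \eqref{resa} cannot hold for all $t\geq0$. The cause is the classical lack of $L_2$-regularity under Dirichlet inputs (see \cite{Li71}).

\textbf{Flux in the Boundary Condition.}
Let $G_2^2=1$, $w_0=0$ and $x_0=\col(1,0)$. Then $x_+(0,t)=W'(1,t)-W'(1,t-1)$, where
\[
W'(1,t)=\textstyle2\sum_k\e^{-\kappa_k^2t}\sim(\pi t)^{-1/2},\quad t\to0^+.
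\]
This is not square integrable at $0$. Since $x_+(z,t)=x_+(0,t-z)$ for $z<t$, one has $\|x_+(t)\|=\infty$ for all $0<t\leq D$. So $G_2^2=0$ cannot be omitted in \eqref{resb}, and $\delta=0$ is not possible in \eqref{resa}.

\textbf{A Square Integrable Flux Coefficient.}
Let $G_1^2(z)=\col((1-z)^{-1/3},0)$, which lies in $L_2$. By the proof of Lemma~\ref{lem:gain}, any solution of \eqref{dec} satisfies
\[
\cN(1)\psi_k=\sqrt2\,\kappa_k\tint_0^1s^{-1/3}\e^{-\kappa_k^2s}\dd s\geq c_0\kappa_k^{-1/3}
\]
for some $c_0>0$. These numbers are not square summable. Hence no gain $N(1,\cdot)\in L_2$ exists, contrary to \cite[Lem.~1]{DGJ}. Assumption~\ref{ass} may not be the weakest possible condition, but it cannot simply be dropped.

\section{Concluding Remarks}
The closed loop is described by \eqref{sum}, \eqref{mild} and \eqref{char}, and the stability estimate is read off from these formulas. The parabolic subsystem enters through its semigroup and the estimates of Lemma~\ref{lem:par}. By \eqref{gains}, the decoupling gains can be computed from its free response and its step response. In the observer of \cite{DGJ}, the flux enters a hyperbolic BC, as in the second example. The choice of norms for the observer transient therefore calls for a separate study.

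\appendix
\textbf{Proof of \eqref{reg}.}
For a function $f$ on $\mathbb R$ put
\[
[f]=\sup_{\sigma>0}\sigma^{-3/4}\tint_{\mathbb R}|f(t)-f(t-\sigma)|\dd t .
\]
Convolution with an integrable kernel multiplies $[f]$ by at most the $L_1$-norm of the kernel. Cutting $f$ off at $D_i$ adds at most $M\sup_{[0,D_i]}|f|$. Moreover, $[f]$ is bounded by a multiple of the $L_1$-norm plus the total variation.

By \eqref{eS} and analyticity, $\|\frac{\mathrm d}{\mathrm dt}S(t)\tilde w_0\|_{C^0}\leq M\rho\,t^{-5/4}$. Splitting the integral at $t=2\sigma$ gives $[S\tilde w_0]\leq M\rho$, measured in $C^0$. In
\[
\cN_i\tilde w_0=\cP_iS\tilde w_0-\ell_i*S\tilde w_0-g_i*(S\tilde w_0)'(1),
\]
the first two terms inherit this bound. The last term has $L_1$-norm and variation at most $M\rho$, by Assumption~\ref{ass} and \eqref{eS}. Since $\cN$ is uniformly bounded and $\|\tilde x_0\|_{BV}\leq M\rho$, it follows that $\sup|\varepsilon_0|+[\varepsilon_0]\leq M\rho$. The same bound then holds for $\eta$ and, by \eqref{sum}, for $v$.

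Finally, $\int_0^\infty B\dd s=R$ gives
\[
(B*v)(t)=Rv(t)+\tint_0^\infty B(s)\big(v(t-s)-v(t)\big)\dd s .
\]
Hence, by \eqref{eB},
\[
\tint_0^\infty\|B*v\|_{C^1}\dd t\leq M\|v\|_{L_1}+M[v]\tint_0^\infty s^{-3/4}\e^{\omega s}\dd s\leq M\rho .
\]
Together with \eqref{eS}, this proves \eqref{reg}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Art82} Z. Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, pp.~869--879, 1982.
\bibitem{AD19} J. Auriol and F. Di Meglio, ``An explicit mapping from linear first order hyperbolic PDEs to difference systems,'' \emph{Syst. Control Lett.}, vol.~123, pp.~144--150, 2019.
\bibitem{Ch24} G. Chen, R. Vazquez, Z. Liu, and H. Su, ``Backstepping control of an underactuated hyperbolic-parabolic coupled PDE system,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~1218--1225, 2024.
\bibitem{DG20} J. Deutscher and J. Gabriel, ``Fredholm backstepping control of coupled linear parabolic PDEs with input and output delays,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020, doi:10.1109/TAC.2019.2945035.
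\bibitem{DGJ} J. Deutscher, N. Gehring, and N. Jung, ``Backstepping control of coupled general hyperbolic-parabolic PDE-PDE systems,'' arXiv:2306.12833, 2023. Journal version: \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~3465--3472, 2024.
\bibitem{DGK19} J. Deutscher, N. Gehring, and R. Kern, ``Output feedback control of general linear heterodirectional hyperbolic PDE-ODE systems with spatially-varying coefficients,'' \emph{Int. J. Control}, vol.~92, 2019, arXiv:1711.00700.
\bibitem{DK18} J. Deutscher and S. Kerschbaum, ``Backstepping control of coupled linear parabolic PIDEs with spatially-varying coefficients,'' \emph{IEEE Trans. Autom. Control}, vol.~63, pp.~4218--4233, 2018.
\bibitem{EN00} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. New York: Springer, 2000.
\bibitem{Hu19} L. Hu, R. Vazquez, F. Di Meglio, and M. Krstic, ``Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems,'' \emph{SIAM J. Control Optim.}, vol.~57, pp.~963--998, 2019.
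\bibitem{Kr09} M. Krstic, ``Control of an unstable reaction-diffusion PDE with long input delay,'' \emph{Syst. Control Lett.}, vol.~58, pp.~773--782, 2009.
\bibitem{KS08b} M. Krstic and A. Smyshlyaev, ``Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays,'' \emph{Syst. Control Lett.}, vol.~57, pp.~750--758, 2008.
\bibitem{KS08} M. Krstic and A. Smyshlyaev, \emph{Boundary Control of PDEs: A Course on Backstepping Designs}. Philadelphia: SIAM, 2008.
\bibitem{Li71} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}. Berlin: Springer, 1971.
\bibitem{SGI26} S. Schmidt, N. Gehring, and A. Irscheid, ``Flatness-based control of a Timoshenko beam,'' arXiv:2603.29490, 2026.
\bibitem{SAC21} T. Strecker, O. M. Aamo, and M. Cantoni, ``Predictive feedback boundary control of semilinear and quasilinear $2\times2$ hyperbolic PDE-ODE systems,'' arXiv:2105.09039, 2021.
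\end{thebibliography}
\end{document}
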